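# Sharp Testable Implications of Support Restrictions without Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaido and Ponomarev show that maximal independent set (MIS) inequalities are the sharp testable implications of a support restriction that satisfies a regularity condition. We study restrictions that need not be regular, for an exogenous input with $K<\infty$ values. For finite responses, we give a necessary and sufficient condition for sharpness, and a structural sufficient condition under which both parts of regularity may fail. When the model has a perfect completion, we also determine which inequalities are redundant. For every closed restriction on Polish response spaces, we give a sharp hierarchy of inequalities. Data that satisfy those of order $n$ can be generated by a population in which a share of at most $(K-2)/(2n+K-2)$ violates the restriction. This bound is attained for every $K$ and $n$.

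## 1 Introduction

Monotonicity, exclusion and many other assumptions about potential outcomes state that certain response types do not occur. An experiment reveals only one marginal distribution for each value of the input. Testing such an assumption therefore means asking whether these marginals can be coupled on the set of admissible types.

Kaido and Ponomarev (2025), henceforth KP, address this question with a graph that links two observable events when some type produces both. The probabilities of pairwise unlinked events sum to at most one, which gives their MIS inequalities. Their main result, Theorem 2, states that these inequalities are sharp for *regular* restrictions. Regularity requires that pairwise compatible events be jointly compatible and that the graph be perfect.

We first weaken the hypothesis. For finite responses, Theorem 1 gives an exact criterion for sharpness and deduces sharpness under *weak regularity*, which requires neither part of regularity. Weak regularity is also necessary in two classes of models (Theorem 3 and Proposition 1). Unless $\mathrm P=\mathrm{NP}$, no exact criterion for all finite models can be checked in polynomial time.

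We then strengthen the conclusion. For finite models with a perfect completion, including all regular ones, Theorem 2 identifies the non-redundant inequalities. KP raise this problem in their Remark 2.

Finally, Theorem 4 drops all conditions on the graph and allows continuous responses, assuming only that the set of types is closed. It gives a sharp hierarchy whose order $K-1$ contains the inequalities of KP's Theorems 2 and 4. It also determines exactly how much each order can miss. With three input values, for example, order $n$ detects every violation that must involve more than a share $1/(2n+1)$ of the population.

**Related Literature.** The case $K=2$ is due to Strassen (1965) and Artstein (1983), and its non-redundant inequalities to Luo, Ponomarev and Wang. Outside the regular class, KP treat graphs with rank-perfect complements, still assuming joint compatibility. Koch and Imai (2026) treat restrictions that identify the distribution of types, and Kédagni and Mourifié (2020) treat exclusion with a binary outcome and treatment.

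The perfect-completion case of Theorem 1 follows from Chvátal (1975). In substance it appears in Acín et al. (2015) and Salamon and Jeavons (2008), in other settings. Fonlupt and Sebő (1990) relate unique colorability of perfect graphs to the rank of their maximum cliques, an idea close to Theorem 2. Tree-convexity comes from constraint satisfaction (Zhang and Yap, 2006). For binary responses, the necessity of regularity essentially follows from Sewell (1996) and Guenin (1998).

For $n=1$ and finite spaces, the bound in Theorem 4 is the $K/2$ theorem of Lovász (1975a), which Aharoni, Holzman and Krivelevich (1996) showed to be optimal. We adapt both arguments to obtain the exact constant at every order. Naszódi and Polyanskii (2016) bound multiple covers of general hypergraphs in terms of the maximum degree, which our bound does not involve.

**Notation.** For a vector $b$ and a set $W$ of coordinates, $b(W)=\sum_{v\in W}b_v$. The indicator of $W$ is $\mathbf 1_W$, and $\mathbf 1$ is the vector of ones.

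**Outline.** Section 2 describes the model, Section 3 treats finite responses, and Section 4 treats general ones. Proofs are in the Appendix.

## 2 Basic Setup and Motivating Examples

The input $Z$ takes values in $\mathcal Z=\{z_1,\dots,z_K\}$, $K\ge2$, each with positive probability. An individual's *type* lists the responses $r_k\in\mathcal R_k$ that would be observed at each $z_k$. Throughout, the type is independent of $Z$.

A *support restriction* is a nonempty set $\mathcal T\subseteq\prod_k\mathcal R_k$ of admissible types. In KP's notation, it is the image of $\mathcal R^*$ under $r^*\mapsto(T(r^*,z_k))_k$. Below, "type" means a member of $\mathcal T$. Let $P_k$ be the law of the observed response $R$ given $Z=z_k$. The data are *consistent* with $\mathcal T$ if some coupling of $P_1,\dots,P_K$ is concentrated on $\mathcal T$.

**Example 1 (Sparse Effects).** An experiment has a control arm, four treatment arms and five binary outcomes. Each treatment changes at most one outcome relative to control.

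**Example 2 (Five Types).** Let $K=3$, with types
$$(1,1,*),\quad(2,1,*),\quad(2,2,*),\quad(*,2,1),\quad(1,*,1).$$
Each $*$ denotes a response that no other type gives.

### 2.1 Graphs and related objects

Until Section 4, each $\mathcal R_k$ is finite and each of its elements is given by some type. Any other response would refute the model outright.

Let $V_k=\mathcal R_k\times\{z_k\}$ and $V=\bigcup_kV_k$. We view a type as a subset of $V$ with one vertex in each part $V_k$. The *potential response graph* $G$ links two vertices if some type contains both. Define
$$\overline{\mathbb P}=\operatorname{conv}\{\mathbf 1_t:t\in\mathcal T\},$$
$$\mathbb P=\{b\ge0:\ b(V_k)=1\text{ for all }k,\ \ b(I)\le1\text{ for all independent sets }I\text{ of }G\}.$$
The data are consistent with $\mathcal T$ exactly when the vector of conditional response probabilities lies in $\overline{\mathbb P}$. A type meets an independent set at most once, so $\overline{\mathbb P}\subseteq\mathbb P$. The MIS inequalities are *sharp* if $\overline{\mathbb P}=\mathbb P$.

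A graph is *perfect* if the chromatic and clique numbers agree on every induced subgraph. The restriction is *regular* if every clique of $G$ lies in a type and $G$ is perfect.

For a graph $H$ and weights $w\ge0$, the *fractional chromatic number* is
$$\chi_f(H,w)=\min\Big\{\sum_I\lambda_I:\ \lambda\ge0,\ \sum_I\lambda_I\mathbf 1_I\ge w\Big\},$$
where $I$ ranges over the independent sets of $H$. Write $\chi_f(H)=\chi_f(H,\mathbf 1)$ and $\ell(h)=\max_{t\in\mathcal T}h(t)$.

**Example 1 (continued).** Outcome vectors in different treatment arms are linked exactly when their Hamming distance is at most two. Place $0,e_1,e_2,e_1+e_2$ in the four treatment arms. They form a clique, but no control outcome is within distance one of all four. Next, place the five vectors $e_i+e_{i+1}$, with indices modulo five, in treatment arms $1,2,1,2,3$. They induce a five-cycle. Both parts of regularity fail.

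**Example 2 (continued).** Every clique lies in a type. However, the five unstarred vertices induce a five-cycle, so $G$ is imperfect.

## 3 Testable Implications for Discrete Outcomes

### 3.1 Sharpness

**Definition 1.** A *completion* of $\mathcal T$ is a graph $G'$ on $V$ in which each $V_k$ is independent and whose cliques of size $K$ are exactly the types.

A completion contains $G$ and may have more edges. When a model is defined by forbidding pairs of responses, one obtains a completion by linking all pairs from different parts that are not directly forbidden.

An *atom* of a graph is a connected induced subgraph that cannot be disconnected by removing a clique.

**Definition 2.** The restriction $\mathcal T$ is *weakly regular* if it has a completion in which every atom $H$ is perfect or satisfies $\chi_f(H)<K$.

If $\mathcal T$ is regular, then $G$ is a perfect completion. Any perfect completion makes $\mathcal T$ weakly regular.

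**Theorem 1.** *Let $\mathcal T$ be a finite support restriction.*

*(i) The MIS inequalities are sharp if and only if, for every $h\in\mathbf R^V_+$, there is a $c\ge0$ such that*
$$\chi_f(G,h+c\mathbf 1)=\ell(h)+cK.\tag{3.1}$$

*(ii) If $\mathcal T$ is weakly regular, the MIS inequalities are sharp. It suffices to use the independent sets of a completion as in Definition 2.*

Part (i) is a duality statement. KP's proof amounts to establishing (3.1) with $c=0$. Because probabilities sum to one in each arm, $c$ may be taken large. Only nearly uniform weights then matter, and part (ii) exploits this.

**Example 2 (continued).** The graph $G$ is a completion. Its atoms are cliques and the five-cycle, for which $\chi_f=5/2<3$. The MIS inequalities are therefore sharp. No completion is perfect, since a chord of the cycle would create a triangle that is not a type.

In particular, an induced odd cycle need not produce an additional testable implication, even when every clique lies in a type. This corrects the informal necessity argument in Section 3.2 of KP.

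### 3.2 Redundant inequalities

Fix a perfect completion $G'$. In this subsection, independent sets are those of $G'$.

Call an independent set *full* if it meets every type. By perfection, the full sets are the color classes of the $K$-colorings of $G'$. A *recoloring* of an independent set $I$ is a list of $K+1$ independent sets such that
$$\mathbf 1_{J_0}+\dots+\mathbf 1_{J_K}=\mathbf 1+\mathbf 1_I.\tag{3.2}$$
The list $I,V_1,\dots,V_K$, in any order, is the trivial recoloring. Call $I$ *irreducible* if it is not full and no recoloring of it has two members that are not full.

**Theorem 2.** *Let $\mathcal T$ be finite, with at least two types and a perfect completion $G'$.*

*(i) The inequality $b(I)\le1$ defines a facet of $\overline{\mathbb P}$ if and only if $I$ is irreducible. Moreover,*
$$\overline{\mathbb P}=\{b\in\mathbf R^V:\ b(J)=1\text{ for all full }J,\ \ b(I)\le1\text{ for all irreducible }I\}.\tag{3.3}$$

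*(ii) Suppose $V_1,\dots,V_K$ are the only full sets. Then any other independent set is irreducible if and only if it has only the trivial recoloring, and no inequality in (3.3) can be omitted.*

The hypothesis of (ii) says that the model implies no equalities beyond $b(V_k)=1$. The constraint $b_v\ge0$ is the inequality for $V_k\setminus\{v\}$, so it needs no separate treatment. KP's Remark 2 observes that an identity like (3.2) can make an inequality redundant. Theorem 2 supplies the converse, using only $K+1$ sets.

### 3.3 When weak regularity is necessary

Suppose $\mathcal Z=\mathcal Z_1\cup\mathcal Z_2$, where both sets have at least two elements and they share exactly one. Let $\mathcal T_1,\mathcal T_2$ be the corresponding projections of $\mathcal T$. We say that $\mathcal T$ *splits* if every response profile with projections in $\mathcal T_1$ and $\mathcal T_2$ is a type. Splitting any number of times, possibly zero, decomposes $\mathcal T$ into *blocks*.

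A restriction is *tree-convex* if each $V_k$ is the node set of a tree with the following property. For every vertex $u$, the members of $V_k$ that share a type with $u$ form a subtree.

Every restriction with binary responses is tree-convex. So is every restriction on scalar responses defined by pairwise linear inequalities, with responses ordered along a path. Indeed, such a restriction is closed under coordinatewise medians (see KP's proof of their Proposition 1). If types $t,t'$ contain $u$ and a third type has $k$th response between theirs, the median of the three contains both $u$ and that response.

**Theorem 3.** *Decompose a finite support restriction into blocks.*

*(i) The MIS inequalities are sharp if and only if they are sharp for every block.*

*(ii) Suppose every block with more than two input values is tree-convex. Then the following are equivalent: (a) the MIS inequalities are sharp; (b) every block is regular; (c) there is a perfect completion; (d) the restriction is weakly regular.*

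Thus regularity is necessary when the whole restriction is tree-convex. However, it can be lost when blocks are joined, whereas sharpness cannot. Example 1 splits at the control arm into blocks with two input values, so its MIS inequalities are sharp.

For a second class, call a vertex *private* if it lies in exactly one type. Let $G^\circ$ be the subgraph of $G$ induced by the other vertices.

**Proposition 1.** *Let $\mathcal T$ be finite, and suppose every type has a private vertex. Then sharpness of the MIS inequalities, weak regularity, and $\chi_f(G^\circ)<K$ are equivalent. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm decides sharpness from $K$ and the list of types, even within this class.*

## 4 Extensions

### 4.1 Closed restrictions and general outcome variables

Now let each $\mathcal R_k$ be Polish and let $\mathcal T$ be closed. Define
$$\nu=\max\{Q(\mathcal T):Q\text{ is a coupling of }P_1,\dots,P_K\}.$$
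The data are consistent with $\mathcal T$ exactly when $\nu=1$. In general, $1-\nu$ is the smallest share of the population that must violate the restriction.

**Definition 3.** A *cover of order $n$* consists of Borel functions $m_k:\mathcal R_k\to\{0,1,\dots,n\}$ with $\sum_km_k(r_k)\ge n$ on $\mathcal T$. The corresponding *cover inequality* is
$$\sum_{k=1}^KE[m_k(R)\mid Z=z_k]\ge n.\tag{4.1}$$
Let $\nu_n$ be $1/n$ times the infimum of the left side over all covers of order $n$.

Adding one to $m_1$ shows that each order includes the previous ones. In a finite model, a nontrivial inequality $b(W)\le\ell(\mathbf 1_W)$ is the cover inequality for $\mathbf 1-\mathbf 1_W$, of order $K-\ell(\mathbf 1_W)$. Hence order $K-1$ includes the MIS inequalities and those of KP's Theorem 4.

**Theorem 4.** *Let $K\ge2$ and $n\ge1$.*

*(i) For every closed restriction on Polish spaces and all marginals,*
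$$\nu\le\nu_n\le\Big(1+\frac{K-2}{2n}\Big)\nu.\tag{4.2}$$
*In particular, if all cover inequalities of order $n$ hold, then*
$$1-\nu\le\frac{K-2}{2n+K-2}.\tag{4.3}$$
*The data are consistent with $\mathcal T$ if and only if the cover inequalities of all orders hold.*

*(ii) There are a compact convex restriction and marginals that satisfy all cover inequalities of order $n$ and attain equality in (4.3). The bound cannot be lowered even for finite responses.*

For $K=2$, the bound is zero at order one, and we recover Strassen's theorem. For $K\ge3$, the bound does not depend on the number of responses or types, and no fixed order is exact for all restrictions.

When $K=3$, the restriction used in (ii) is $r_1+r_2+r_3\ge s$. Setting $Y(1)=-r_1$, $Y(3)=-r_2$ and $Y(2)=(r_3-s)/2$ turns it into $2Y(2)\ge Y(1)+Y(3)$. The worst case at every order therefore arises in testing concavity of a three-point dose response.

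The results of Section 3 remove the contribution of every weakly regular block.

**Corollary 1.** *Let $\mathcal T$ be finite. Suppose its blocks that are not weakly regular have $K_1,\dots,K_q$ input values. If the MIS inequalities and the cover inequalities of order $n$ hold, then*
$$1-\nu\le\sum_{i=1}^q\frac{K_i-2}{2n+K_i-2}.$$

### 4.2 Regularity with continuous outcomes

For continuous responses, KP impose regularity on a sequence of discretized graphs. Imposing it on the potential response graph itself is not enough.

**Proposition 2.** *There is a compact restriction with $K=3$ such that every clique of $G$ lies in a type and every finite induced subgraph of $G$ is perfect. Yet some marginals satisfy the inequality for every Borel independent set and have $\nu=0$.*

By (4.2), a cover of order one detects this violation.

## 5 Conclusion

For finite responses, MIS inequalities remain sharp beyond the regular class, and a perfect completion reveals which of them are needed. For arbitrary closed restrictions, cover inequalities are sharp, with a known worst-case error at each order. We have shown that weak regularity is necessary only in the two classes of Section 3.3. Inputs with infinite support and statistical inference are not treated here.

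## Appendix A. Proofs of the Main Results

### A.1 Preliminaries

Let $\operatorname{STAB}(H)$ be the convex hull of the indicators of independent sets of a finite graph $H$. For $y\ge0$, it contains $y$ exactly when $\chi_f(H,y)\le1$. We use four known facts.

**(F1)** The complement of a perfect graph is perfect. In a perfect graph, a nonnegative integer vector with weight at most $q$ on every clique is a sum of $q$ indicators of possibly empty independent sets (Lovász, 1972).

**(F2)** A graph $H$ is perfect if and only if $\operatorname{STAB}(H)=\{y\ge0:y(C)\le1\text{ for all cliques }C\}$ (Chvátal, 1975).

**(F3)** Suppose $H$ is the union of two induced subgraphs $H_1,H_2$ that meet in a possibly empty clique. Then $y\in\operatorname{STAB}(H)$ if and only if its restrictions lie in $\operatorname{STAB}(H_1)$ and $\operatorname{STAB}(H_2)$ (Chvátal, 1975). By (F2), $H$ is perfect if both subgraphs are.

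**(F4)** For a closed set $\mathcal T$ in a finite product of Polish spaces, the maximum defining $\nu$ is attained. It equals the infimum of $\sum_k\int h_k\,dP_k$ over real integrable Borel functions with $\sum_kh_k(r_k)\ge\mathbf 1_{\mathcal T}(r)$ everywhere (Kellerer, 1984).

In (F4) the infima of the $h_k$ have a nonnegative sum. Adding constants that sum to zero, we may therefore take every $h_k\ge0$.

### A.2 Proof of Theorem 1

(i) Each $V_k$ is independent, so $\mathbb P$ is also described by $b\ge0$, the inequalities $b(I)\le1$, and $b(V)\ge K$. Linear programming duality, with multiplier $c$ on the last constraint, gives for $h\ge0$
$$\max_{b\in\mathbb P}h'b=\min_{c\ge0}\{\chi_f(G,h+c\mathbf 1)-cK\}.$$
The two polytopes coincide exactly when the left side equals $\ell(h)$ for all $h$. Adding a constant to $h$ shifts both quantities equally, so it suffices to consider $h\ge0$. The minimum is attained and is at least $\ell(h)$, which proves (i).

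(ii) Let $G'$ be as in Definition 2. Fix $h\ge0$ and set
$$y=\frac{h+c\mathbf 1}{\ell(h)+cK}.$$
Every $K$-clique of $G'$ is a type, so its $y$-weight is at most one. As $c\to\infty$, we have $y\to\mathbf 1/K$. For large $c$, every smaller clique therefore has weight at most one too. Likewise, $y_v\le1/\chi_f(H)$ for all $v$ and every atom $H$ with $\chi_f(H)<K$.

It follows that $y$ restricted to any atom $H$ lies in $\operatorname{STAB}(H)$. For perfect atoms this is (F2), and for the others it follows from the coordinate bound. A nonempty induced subgraph that is not an atom is the union of two smaller ones meeting in a possibly empty clique. Induction and (F3) give $y\in\operatorname{STAB}(G')$.

Now suppose $b(V_k)=1$ for all $k$, and $b(I)\le1$ for all independent sets of $G'$. Then $y'b\le1$, which rearranges to $h'b\le\ell(h)$. As $h\ge0$ was arbitrary, $b\in\overline{\mathbb P}$. Independent sets of $G'$ are independent in $G$, so $\mathbb P=\overline{\mathbb P}$. ∎

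### A.3 Proof of Theorem 2

(i) By the preceding proof, $\overline{\mathbb P}$ is described by $b(V_k)=1$ and the inequalities $b(I)\le1$ of $G'$. Those that hold with equality throughout $\overline{\mathbb P}$ correspond to the full sets. Hence the full sets determine the affine hull, and every facet is defined by a set that is not full.

Let $M(I)$ be the set of types disjoint from $I$. The face defined by $I$ is spanned by $\mathcal T\setminus M(I)$. Facets are the maximal proper faces. Thus a set $I$ that is not full fails to define a facet exactly when some independent set $J$ satisfies
$$\varnothing\ne M(J)\subsetneq M(I).\tag{A.1}$$

Summing (3.2) over the vertices of a type $t$ gives
$$\sum_{i=0}^K\big(1-|J_i\cap t|\big)=1-|I\cap t|.$$
So in any recoloring, the sets $M(J_i)$ are disjoint and their union is $M(I)$. If two members are not full, either of them satisfies (A.1).

Conversely, suppose $J$ satisfies (A.1), and let $w=\mathbf 1+\mathbf 1_I-\mathbf 1_J\ge0$. Every type that meets $I$ also meets $J$, so $K$-cliques have weight at most $K$. A smaller clique $C$ has weight at most $|C|+1\le K$. By (F1), $w$ is a sum of $K$ indicators of independent sets. Together with $J$, they form a recoloring of $I$. By (A.1), $J$ and at least one other member are not full. This proves (i).

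(ii) Suppose $I$ is not full, and consider a recoloring with $K$ full members. These are parts. No part can occur twice, since (3.2) would then force it to lie in $I$. Hence each part occurs once, and the recoloring is trivial. This gives the first claim.

If irreducible sets $I,I'$ define the same facet, then $M(I)=M(I')$. Thus $b(I)=b(I')$ on $\overline{\mathbb P}$, and hence on its affine hull $\{b:b(V_k)=1\text{ for all }k\}$. So $\mathbf 1_I-\mathbf 1_{I'}$ is constant on each part. Neither set contains a part, so these constants are zero. The inequalities in (3.3) therefore define distinct facets, and none can be omitted. ∎

### A.4 Proof of Theorem 3

**Step 1: Splitting.** It suffices to prove (i) for one split. Let $V^1,V^2$ be the two vertex sets and $V_0$ their common part.

Suppose both blocks are sharp. Any $b\in\mathbb P$ satisfies the inequalities of each block, so it has a coupling on each. Join the couplings conditionally independently, given the common response. The result is concentrated on $\mathcal T$.

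Conversely, suppose $\mathcal T$ is sharp, and let $b^1$ lie in the polytope $\mathbb P$ of $\mathcal T_1$. For each $v\in V_0$, choose $t^v\in\mathcal T_2$ containing $v$. Let $b$ equal $b^1$ on $V^1$ and $\sum_{v\in V_0}b^1_v\mathbf 1_{t^v}$ on $V^2$. These definitions agree on $V_0$.

Take an independent set $I$ of $G$, and write $I_1=I\cap V^1$ and $I_2=I\setminus V^1$. Let $A$ consist of the vertices of $V_0$ that lie in a type meeting $I_2$. Each $t^v$ meets $I_2$ at most once, and only if $v\in A$. Thus $b(I_2)\le b(A)$.

No type meets both $I_1$ and $A$. Otherwise we could splice it with a type meeting $I_2$ and obtain a type that meets $I$ twice. Hence $I_1$ and $A$ are disjoint, and their union is independent in the graph of $\mathcal T_1$. Therefore
$$b(I)\le b^1(I_1\cup A)\le1.$$
So $b\in\mathbb P=\overline{\mathbb P}$, and its projection $b^1$ is a mixture of types of $\mathcal T_1$. The argument for $\mathcal T_2$ is symmetric.

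**Step 2: A sharp tree-convex restriction is regular.** Let
$$\mathbb D=\{x\ge0:x(I)\le1\text{ for all independent sets }I\text{ of }G\},$$
and let $x$ be a coordinatewise maximal point of $\mathbb D$. Every vertex $v$ then lies in an independent set $I_v$ with $x(I_v)=1$.

Fix $k$ and $v\in V_k$. For each $u\in I_v\setminus\{v\}$, the subtree of $V_k$ compatible with $u$ is nonempty and avoids $v$. It therefore lies in a single branch at $v$. For a tree neighbor $v'$ of $v$, let $I_{vv'}$ collect those $u$ whose subtree lies in the branch containing $v'$.

For a tree edge $vv'$, the subtrees of members of $I_{vv'}$ and $I_{v'v}$ lie on opposite sides of that edge. These two sets are thus disjoint, and their union is independent. Summing over the $|V_k|-1$ tree edges,
$$|V_k|=\sum_{v\in V_k}x(I_v)=x(V_k)+\sum_{vv'}x(I_{vv'}\cup I_{v'v})\le x(V_k)+|V_k|-1.$$
Hence $x(V_k)=1$ for every $k$, and $x\in\mathbb P=\overline{\mathbb P}$.

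Every point of $\mathbb D$ is therefore dominated by a mixture of types. It follows that $\mathbb D$ is the convex hull of the indicators of subsets of types. The indicator of any clique lies in $\mathbb D$, so every clique is such a subset. Also, (F2) applied to the complement of $G$ shows that this complement is perfect. By (F1), $G$ is perfect.

**Step 3: The equivalences.** A block with two input values is regular, since its graph is bipartite and its edges are its types. Steps 1 and 2 thus give (a) ⇒ (b).

For (b) ⇒ (c), argue by induction on the splits. Take perfect completions of $\mathcal T_1$ and $\mathcal T_2$, and add all edges between $V^1\setminus V_0$ and $V^2\setminus V_0$. By the definition of a split, this is a completion of $\mathcal T$. Its complement is the union of two perfect graphs along the clique $V_0$. By (F1) and (F3), the completion is perfect.

Finally, (c) ⇒ (d) is immediate, and (d) ⇒ (a) is Theorem 1. ∎

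### A.5 Proof of Proposition 1

Suppose $\chi_f(G^\circ)<K$. Then $G^\circ$ has no $K$-clique. A clique containing a private vertex lies in that vertex's type, so $G$ is a completion. The neighbors of a private vertex form a clique, so an atom containing such a vertex is complete. Every other atom lies in $G^\circ$. Thus $\mathcal T$ is weakly regular, and weak regularity implies sharpness.

Otherwise $\chi_f(G^\circ)=K$, because $G^\circ$ is $K$-partite. Duality gives weights $x\ge0$ on $G^\circ$ with total $K$ and with $x(I)\le1$ for every independent set. Extended by zero, $x$ lies in $\mathbb P$. It vanishes at some vertex of every type, so it is not in $\overline{\mathbb P}$.

For the last claim, take a graph $X$ on $N$ vertices, none isolated, and let $K\ge3$. Let $F$ be its categorical product with the complete graph on $K$ vertices: $(u,k)$ and $(v,l)$ are linked when $uv$ is an edge of $X$ and $k\ne l$. Turn each edge of $F$ into a type by adding new private vertices in the remaining $K-2$ parts. Every vertex of $F$ has degree at least two, so $G^\circ=F$.

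The fractional chromatic number of a categorical product is the minimum of those of its factors (Zhu, 2011). This restriction is therefore sharp exactly when $\chi_f(X)<K$. Deciding sharpness for $K=3,\dots,N+1$ determines $\chi_f(X)$ to within one.

The chromatic number satisfies $\chi_f(X)\le\chi(X)\le(1+\ln N)\chi_f(X)$ (Lovász, 1975b). We would thus approximate $\chi(X)$ within a factor $O(\log N)$. For some $\varepsilon>0$, approximating it within $N^\varepsilon$ is NP-hard (Lund and Yannakakis, 1994). ∎

### A.6 Proofs of Theorem 4 and Corollary 1

Put $s=n-1+K/2$.

**Step 1: The bound.** For every coupling $Q$ and every cover of order $n$, we have $nQ(\mathcal T)\le\sum_k\int m_k\,dP_k$. Hence $\nu\le\nu_n$.

For the other inequality, choose random variables $U_1,\dots,U_K$, each uniform on $[0,1]$, whose sum is always $K/2$. A standard construction uses pairs $(U,1-U)$. If $K$ is odd, it also uses one triple: $U$, the fractional part of $U+1/2$, and $3/2$ minus their sum.

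Take $h_k\ge0$ as in (F4), and define
$$m_k(r)=\min\{n,\lfloor sh_k(r)+U_k\rfloor\}.$$
On $\mathcal T$,
$$\sum_k\lfloor sh_k(r_k)+U_k\rfloor>s+K/2-K=n-1.$$
The sum is an integer, so it is at least $n$. Truncating its terms at $n$ preserves this property. Every realization of $(m_k)$ is thus a cover of order $n$.

Since $E\lfloor a+U_k\rfloor=a$, averaging gives $n\nu_n\le s\sum_k\int h_k\,dP_k$. By (F4), $\nu_n\le(s/n)\nu$, which is (4.2). If the inequalities of order $n$ hold, then $\nu_n\ge1$, so $\nu\ge n/s$. This is (4.3). Letting $n\to\infty$ completes the proof of (i).

**Step 2: An extremal example.** Let $L_1=L_2=n$ and $L_k=1$ for $k\ge3$, so that $\sum_kL_k=2s$. With $p=n/s$, set
$$\mathcal T=\Big\{r\in\prod_k[0,L_k]:\sum_kr_k\ge s\Big\},\qquad P_k=(1-p)\delta_0+p\,\mathrm{Unif}[0,L_k].$$
Under any coupling, $\sum_kr_k$ has mean $ps$. Markov's inequality gives $\nu\le p$. It remains to verify all cover inequalities of order $n$, since (i) then gives $\nu=p$.

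Let $(m_k)$ be a cover of order $n$. Replace $m_k(r)$ by $\min_{r'\ge r}m_k(r')$. This does not increase its mean, and it preserves the cover property because $\mathcal T$ is closed upward within the box. We may therefore assume that each $m_k$ is nondecreasing.

Let $d=n-\sum_km_k(0)$. If $d\le0$, then (4.1) holds. Otherwise $1\le d\le n$. Define
$$g_k=m_k-m_k(0),\qquad\theta_{k,j}=\sup\{r\in[0,L_k]:g_k(r)\le j\}\quad(j\ge0).$$
We have $\sum_kg_k(r_k)\ge d$ on $\mathcal T$. For $j=0,\dots,d-1$, we claim that
$$\theta_{1,j}+\theta_{2,d-1-j}+\sum_{k\ge3}\theta_{k,0}\le s.\tag{A.2}$$
If not, lower each positive term slightly and leave the zero terms unchanged. This gives a point of $\mathcal T$ at which $\sum_kg_k(r_k)\le d-1$, a contradiction.

The mean of $g_k$ under the uniform law is $\bar g_k=\sum_{j\ge0}(1-\theta_{k,j}/L_k)$. Using $d\le n$ and then (A.2),
$$\sum_k\bar g_k\ge\frac1n\sum_{j=0}^{d-1}\Big[(n-\theta_{1,j})+(n-\theta_{2,d-1-j})+\sum_{k\ge3}(1-\theta_{k,0})\Big]\ge\frac{ds}{n}.$$
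Consequently,
$$\sum_k\int m_k\,dP_k=n-d+p\sum_k\bar g_k\ge n.$$

**Step 3: Finite responses.** Round the responses in Step 2 up to multiples of $1/N$, and intersect $\mathcal T$ with this grid. Composing a cover of the finite model with the rounding map gives a cover of $\mathcal T$. All inequalities of order $n$ therefore still hold. Markov's inequality gives $\nu\le p+K/(Ns)$, and $N$ is arbitrary. ∎

**Proof of Corollary 1.** The independent sets and covers of a block give independent sets and covers of $\mathcal T$, so their inequalities hold. Choose a coupling on each block, using Theorem 1 for weakly regular blocks and Theorem 4 for the rest. Join these couplings as in Section A.4. A profile violates $\mathcal T$ only if it violates some block, so the union bound gives the result. ∎

### A.7 Proof of Proposition 2

The construction uses a spectral obstruction to measurable coloring, as in Conley and Kechris (2013). Let $X=SO(3)$, with Haar probability $\mu$.

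Lubotzky, Phillips and Sarnak (1986, 1987), taking the prime $17$, provide nine rotations that freely generate a free group. Let $\Sigma$ consist of these and their inverses. They show that averaging over $\Sigma$ has norm $2\sqrt{17}/18<1/2$ on mean-zero functions in $L^2(S^2)$. That space contains every nontrivial irreducible representation of $SO(3)$. The same bound therefore holds on mean-zero functions in $L^2(X)$ for
$$Af(x)=\frac1{18}\sum_{g\in\Sigma}f(gx).$$

Let each $\mathcal R_k$ be $X$ together with an isolated point meaning "missing." A triple is a type if any two of its non-missing entries $x,x'$ satisfy $x'\in\Sigma x$. This restriction is compact. Every clique extends to a type by adding missing entries.

The graph on $X$ with edges $\{x,gx\}$, $g\in\Sigma$, is a forest. The non-missing vertices of $G$ map homomorphically to it, so they induce a bipartite graph. In the complement of $G$, the neighbors of each missing vertex form a clique, namely the rest of its part. By (F1) and (F3), every finite induced subgraph of $G$ is perfect.

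Take $P_k=\mu$ for all $k$. A forest has no triangle, so every type has a missing entry and $\nu=0$.

Let $B_1,B_2,B_3\subseteq X$ be the non-missing parts of a Borel independent set. Put $a_k=\mu(B_k)$, $a=\sum_ka_k$ and $f_k=\mathbf 1_{B_k}-a_k$. Summing over ordered pairs,
$$\begin{aligned}
0=\sum_{k\ne l}\langle\mathbf 1_{B_k},A\mathbf 1_{B_l}\rangle
&\ge a^2-\sum_ka_k^2-\frac12\sum_{k\ne l}\|f_k\|\,\|f_l\|\\
&\ge a^2-\sum_ka_k^2-\sum_k\|f_k\|^2=a^2-a.
\end{aligned}$$
Hence $a\le1$, as required. ∎

## References

Acín, A., T. Fritz, A. Leverrier and A. B. Sainz (2015). A combinatorial approach to nonlocality and contextuality. *Comm. Math. Phys.* 334.

Aharoni, R., R. Holzman and M. Krivelevich (1996). On a theorem of Lovász on covers in r-partite hypergraphs. *Combinatorica* 16.

Artstein, Z. (1983). Distributions of random sets and random selections. *Israel J. Math.* 46.

Chvátal, V. (1975). On certain polytopes associated with graphs. *J. Combin. Theory B* 18.

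Conley, C. and A. Kechris (2013). Measurable chromatic and independence numbers for ergodic graphs and group actions. *Groups Geom. Dyn.* 7.

Fonlupt, J. and A. Sebő (1990). On the clique-rank and the coloration of perfect graphs. *Proc. IPCO*.

Guenin, B. (1998). Perfect and ideal 0, ±1 matrices. *Math. Oper. Res.* 23.

Kaido, H. and K. Ponomarev (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851, version of November 2026.

Kédagni, D. and I. Mourifié (2020). Generalized instrumental inequalities: testing the instrumental variable independence assumption. *Biometrika* 107.

Kellerer, H. (1984). Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67.

Koch, B. and K. Imai (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.

Lovász, L. (1972). Normal hypergraphs and the perfect graph conjecture. *Discrete Math.* 2.

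Lovász, L. (1975a). On minimax theorems of combinatorics. *Mat. Lapok* 26.

Lovász, L. (1975b). On the ratio of optimal integral and fractional covers. *Discrete Math.* 13.

Lubotzky, A., R. Phillips and P. Sarnak (1986, 1987). Hecke operators and distributing points on the sphere, I and II. *Comm. Pure Appl. Math.* 39 and 40.

Lund, C. and M. Yannakakis (1994). On the hardness of approximating minimization problems. *J. ACM* 41.

Luo, Y., K. Ponomarev and H. Wang. Selecting inequalities for sharp identification in models with set-valued predictions. Working paper.

Naszódi, M. and A. Polyanskii (2016). Approximating set multi-covers. arXiv:1608.01292.

Salamon, A. and P. Jeavons (2008). Perfect constraints are tractable. *Proc. CP*.

Sewell, E. (1996). Binary integer programs with two variables per inequality. *Math. Programming* 75.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

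Zhang, Y. and R. Yap (2006). Set intersection and consistency in constraint networks. *J. Artificial Intelligence Res.* 27.

Zhu, X. (2011). The fractional version of Hedetniemi's conjecture is true. *European J. Combin.* 32.
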